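# A Dimension-Free Duality Inequality for Covering Numbers in $L_1$ and in Banach Lattices of Finite Cotype

Claude

*Autonomous unpublished manuscript*

***Abstract*—For every probability distribution $P$ and every symmetric convex class $\mathcal F\subseteq L_1(P)$, we bound the metric entropy of the unit ball of $L_\infty(P)$, in the seminorm induced by $\mathcal F$, by an absolute constant times the $L_1(P)$ entropy of $\mathcal F$ at a proportional scale. This is one of the two inequalities in Pietsch's duality conjecture for $L_1$, with no logarithmic loss. It gives both inequalities when a zonoid is covered by the polar of a zonoid. We also show that a Banach lattice can replace $L_1$ in our inequality, with constants depending on the lattice, if and only if it has finite cotype.**

***Index Terms*—Banach lattices, cotype, covering numbers, duality of entropy, sample compression, zonoids.**

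## I. Introduction

A common way to show that a function class has large covering numbers is to show that it distinguishes many sign patterns. Bartlett, Kulkarni, and Posner [3] used sign patterns both for functions of bounded variation and for general classes, where they compared the $L_1(P)$ covering numbers, maximized over $P$, with the fat-shattering dimension. That comparison was sharpened by Mendelson and Vershynin [15] and by Rudelson and Vershynin [19]. When $P$ is fixed, a shattered set may have probability zero. The natural objects to count are then the bounded test functions that the class can tell apart.

Let $Y$ be a real normed space, let $B_Y$ and $B_{Y^*}$ be the closed unit balls of $Y$ and its dual, and let $\mathcal F\subseteq Y$ be nonempty, convex, and symmetric about the origin. Write $\mathcal N(\epsilon,\mathcal F,Y)$ for the least number of closed $\epsilon$-balls of $Y$ that cover $\mathcal F$. For $g\in Y^*$ put
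$$\|g\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,g\rangle| .$$
The *dual covering number* $\mathcal N^*(\epsilon,\mathcal F,Y)$ is the least number of closed $\epsilon$-balls for $\|\cdot\|_{\mathcal F}$ that cover $B_{Y^*}$. If $Y=L_1(P)$, then $\langle f,g\rangle=\int fg\,dP$ and $B_{Y^*}$ consists of all $[-1,1]$-valued functions. We study the inequality
$$\ln \mathcal N^*(a\epsilon,\mathcal F,Y)\le b\,\ln \mathcal N(\epsilon,\mathcal F,Y). \tag{1}$$

In 1972 Pietsch [18] conjectured that (1), and the inequality with $\mathcal N$ and $\mathcal N^*$ interchanged, hold with universal constants. Artstein, Milman, and Szarek [1] proved this for Hilbert spaces. With Tomczak-Jaegermann [2], and building on [4], they extended it to K-convex spaces, with constants depending on the K-convexity constant. These include $L_p$ for $1<p<\infty$, but not $L_1$. The general conjecture was recently disproved [17]. The estimates that apply to $L_1$ carry additional terms. In dimension $d$, König and Milman [10] lose an additive term of order $d$, and E. Milman [16] loses factors logarithmic in $d$. For uniformly bounded classes, Hu, Peale, and Reingold [8] lose a factor of order $\epsilon^{-2}$.

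Section II proves (1) for $L_1(P)$ with absolute constants. Section III shows that, among Banach lattices, (1) characterizes finite cotype. We do not prove the reverse inequality for an arbitrary convex class in $L_1$. We obtain both inequalities when the class is a zonoid.

## II. Convex Classes in $L_1$

The following theorem requires no bound on the range of the functions and no assumption on the growth of their covering numbers.

*Theorem 1:* There are absolute constants $a$ and $b$ such that, for every probability distribution $P$, every symmetric convex class $\mathcal F\subseteq L_1(P)$, and every $\epsilon>0$,
$$\ln \mathcal N^*(a\epsilon,\mathcal F,L_1(P))\le b\,\ln \mathcal N(\epsilon,\mathcal F,L_1(P)).$$

*Comments:*

- By the Hahn–Banach theorem, (1) passes from $Y$ to its subspaces with the same constants. A symmetric convex body $Z\subseteq\mathbb R^d$ is a zonoid exactly when its polar $Z^\circ$ is the unit ball of a subspace of $L_1$. Let $N(A,B)$ be the least number of translates of $B$ that cover $A$. Then, for every such $Z$ and every symmetric convex body $L$,
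$$\ln N(Z,aL)\le b\ln N(L^\circ,Z^\circ).$$
If $L^\circ$ is also a zonoid, we may exchange the roles of the two bodies. This gives the full duality conjecture for such pairs:
$$b^{-1}\ln N(L^\circ,aZ^\circ)\le \ln N(Z,L)\le b\ln N(L^\circ,a^{-1}Z^\circ).$$

- Let $e_k(T)$ be the infimum of the radii for which $2^k$ balls cover the image of the unit ball under an operator $T$. Taking $b$ to be an integer, the theorem gives $e_{bk}(T^*)\le a\,e_k(T)$ for every bounded operator $T$ from a Banach space into $L_1(P)$.

- For symmetric convex classes, both lower bounds of [3] are special cases, up to constants. Suppose that $\mathcal F$ $\gamma$-shatters $d$ points and $P$ is uniform on them. Then $\|g\|_{\mathcal F}\ge\gamma\|g\|_{L_1(P)}$, so exponentially many sign patterns are $\gamma/2$-separated. For the class of functions on $[0,1]$ with variation at most $V$ and values in $[-V/2,V/2]$, we have $\|g\|_{\mathcal F}\ge (V/2)\sup_x|\int_0^xg|$. The lower bound of order $V/\epsilon$ then follows from the uniform-norm entropy of Lipschitz functions [9].

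-Convexity is needed. If $f_1,\dots,f_d$ are disjointly supported unit vectors, the set $\{\pm f_i\}$ has $2d$ elements, but it separates $2^d$ test functions by distance $2$.

The proof uses four lemmas. The first counts the sets that can be fractionally covered by a given family. The second turns this count into a compression scheme, and is the main step. The third applies the scheme to a test function $g$, replacing it by a function from a short list that correlates with every $f$ almost normed by $g$. The fourth builds a cover by iterating this weak approximation. We make no attempt to optimize constants.

Given sets $B_1,\dots,B_N$, call a finite set $S$ *supported* by them if there is a probability distribution $\pi$ on $\{1,\dots,N\}$ with
$$\pi\{j:y\in B_j\}\ge 1/2\qquad\text{for all }y\in S.$$
A supported set is covered by $O(1+\ln|S|)$ of the $B_j$, but counting in this way would lose a logarithm. We instead adapt the chain-rule argument for Shearer's inequality [5].

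*Lemma 1:* If each of $B_1,\dots,B_N$ has at most $s$ elements, where $s$ is a positive integer, then they support at most $256^sN^2$ sets.

*Proof:* A supported set has at most $2s$ elements. Fix $r\le 2s$, and suppose there are $M\ge1$ supported sets of size $r$. Order $\bigcup_jB_j$ linearly and write each of these sets as an increasing sequence $S=(y_1,\dots,y_r)$. Under the uniform distribution on the $M$ sequences, let $p_i(S)$ be the conditional probability that the $i$th entry is $y_i$, given that the preceding entries are $y_1,\dots,y_{i-1}$. Then
$$\sum_{i=1}^r\ln\frac1{p_i(S)}=\ln M .$$
Averaging over the distribution $\pi$ associated with $S$ gives an index $j$ such that the set $I=\{i:y_i\in B_j\}$ satisfies
$$\prod_{i\notin I}p_i(S)\ge M^{-1/2}. \tag{2}$$
Assign to $S$ the record $(I,S\cap B_j)$. There are at most $2^r\cdot N2^s\le 8^sN$ records, and the record determines $y_i$ for each $i\in I$.

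Fix a record and generate a random sequence from left to right. At a position in $I$, copy the prescribed entry. At any other position, draw from the conditional distribution given the entries so far. Abandon the sequence if its current prefix has probability zero. By (2), each $S$ with this record is generated with probability at least $M^{-1/2}$, so at most $M^{1/2}$ sets share a record. Thus $M\le 8^sNM^{1/2}$, that is, $M\le 64^sN^2$. Now sum over the $2s+1\le4^s$ values of $r$. □

For a nonnegative function $\mu$ on a countable set $\Omega$, write $\mu(A)=\sum_{z\in A}\mu(z)$. Let $\|\cdot\|_1$ denote the $\ell_1$ norm, let $t_+=\max(t,0)$, and put $c_0=2\cdot10^5$. The random lists in the remaining lemmas take only countably many values.

*Lemma 2:* Let $N\ge2$, and let $\phi_1,\dots,\phi_N$ be nonnegative functions on a countable set $\Omega$ with $\|\phi_j\|_1\le6$. Call a family $\mathcal C$ of nonnegative functions on $\Omega$ *admissible* if its members have $\ell_1$ norm at most one and every finite average $\bar\mu$ of its members, with repetitions allowed, satisfies
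$$\min_j\|(\bar\mu-\phi_j)_+\|_1\le 10^{-3}. \tag{3}$$
There is a random list $\Pi$ of at most $N^{c_0}$ probability distributions on $\{1,\dots,N\}$ with the following property. For each admissible $\mathcal C$, with probability at least $1/2$ some $\pi\in\Pi$ satisfies
$$\sum_{j=1}^N\pi(j)\,\mu\{\phi_j=0\}\le \frac18\qquad\text{for all }\mu\in\mathcal C. \tag{4}$$

The proof uses exponential weights, as in Littlestone and Warmuth [12], and recovers the predictor from a retained sample, as in sample compression [6]. Sampling the region under a graph is a familiar device for $L_1$ packing; see [7]. The additional ingredient is a random deletion rule that keeps the retained sample supported.

*Proof:* Put $k=\ln N$ and $n=\lceil 2000k\rceil$. Equip $\Omega\times(0,\infty)$ with the product $\lambda$ of counting measure and Lebesgue measure, and let $\xi$ be a Poisson point process with intensity $\lambda$. Define
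$$U_j=\{(z,u):0<u\le n\phi_j(z)\},$$
so that $\lambda(U_j)\le6n$. For a finite set $S$ of points, let
$$W(S)=\sum_{j=1}^N2^{-|S\setminus U_j|},\qquad \pi_S(j)=\frac{2^{-|S\setminus U_j|}}{W(S)} .$$

*The List:* If $|\xi\cap U_j|\le10n$ for all $j$, let $\Pi$ consist of the distributions $\pi_S$ for which $S$ is supported by the sets $\xi\cap U_j$. Otherwise let $\Pi$ be empty. Since $n\le2002k$, Lemma 1 gives
$$|\Pi|\le 2^{80n}N^2\le N^{c_0}.$$
A Poisson variable $Q$ with mean $m$ satisfies $\mathbb E\,2^Q=e^m$ and $\mathbb E\,2^{-Q}=e^{-m/2}$. Hence
$$\Pr\{\max_j|\xi\cap U_j|>10n\}\le Ne^{6n}2^{-10n}<1/4. \tag{5}$$

*The Procedure:* Fix an admissible $\mathcal C$ and start with $S=\emptyset$. For $t=1,\dots,n$, stop if $\pi_S$ satisfies (4), and otherwise carry out the following round.

1. Choose $\mu_t\in\mathcal C$ for which (4) fails with $\pi=\pi_S$. Add to $S$ all points of $\xi$ in
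$$V_t=\Big\{(z,u):\sum_{s<t}\mu_s(z)<u\le\sum_{s\le t}\mu_s(z)\Big\}.$$
2. If $S$ is not supported by the sets $\xi\cap U_j$, the minimax theorem gives a probability distribution $\nu$ on $S$ with $\nu(U_j)\le1/2$ for all $j$. Delete from $S$ one point drawn from $\nu$, using fresh randomness. Repeat until $S$ is supported.

The empty set is supported, so each round ends. Call $\{j:y\in U_j\}$ the type of a point $y$. The choices of $\mu_t$ and $\nu$ can be made to depend only on the numbers of points of each type in $S$, with $\nu$ uniform within a type. There are then countably many histories of types added and deleted. Each history before round $t$ determines $V_1,\dots,V_t$, which are disjoint, and depends on $\xi$ only through $V_1\cup\dots\cup V_{t-1}$. Given the history, $\xi\cap V_t$ is therefore still a Poisson process with intensity $\lambda$ on $V_t$.

Let $\tau$ be the number of rounds carried out, $D$ the total number of deletions, $S^*$ the final set, and $V=\bigcup_{t\le\tau}V_t$. We show that $\mathbb E\tau<n/5$.

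*Decrease of the Weight:* In round $t$, put $m_j=\mu_t\{\phi_j=0\}\in[0,1]$, so that $\lambda(V_t\setminus U_j)\ge m_j$. Step 1 multiplies $W(S)$ by a factor whose conditional expectation is
$$\sum_j\pi_S(j)e^{-\lambda(V_t\setminus U_j)/2}\le\sum_j\pi_S(j)\Big(1-\frac{m_j}3\Big)\le1-\frac1{24}.$$
Each deletion multiplies $W(S)$ by at most two. Since $W(\emptyset)=N$, Jensen's inequality gives
$$\mathbb E\ln W(S^*)\le k-\frac{\mathbb E\tau}{24}+(\ln2)\,\mathbb ED. \tag{6}$$

*Comparison with One Index:* Apply (3) to the average of $\mu_1,\dots,\mu_\tau$. Since $\tau\le n$, we obtain a random index $j^*$ with
$$\lambda(V\setminus U_{j^*})=\Big\|\Big(\sum_{t\le\tau}\mu_t-n\phi_{j^*}\Big)_+\Big\|_1\le \frac n{1000}.$$
If $\tau=0$, any index will do. To allow for the dependence of $j^*$ on the whole run, we use the following consequence of Jensen's inequality. If $\mathbb Ee^{X_j}\le1$ for every fixed $j$, then
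$$\mathbb EX_{j^*}\le\ln\mathbb E\sum_je^{X_j}\le k. \tag{7}$$

Let $R_j=|(\xi\cap V)\setminus U_j|$. Conditioning on the rounds one at a time gives
$$\mathbb E\big[2^{R_j}e^{-\lambda(V\setminus U_j)}\big]=1.$$
By (7),
$$(\ln2)\,\mathbb ER_{j^*}\le k+n/1000. \tag{8}$$

Let $D_j$ be the number of deleted points outside $U_j$. Each deletion selects a point outside $U_j$ with conditional probability at least $1/2$. The running value of $(4/3)^D2^{-D_j}$ is therefore a nonnegative supermartingale starting at one. Each point is added at most once, so $D_j\le R_j$. From (7) and (8),
$$\ln(4/3)\,\mathbb ED\le k+(\ln2)\,\mathbb ER_{j^*}\le2k+n/1000.$$
Since $\ln 2<3\ln(4/3)$,
$$(\ln2)\,\mathbb ED\le6k+3n/1000. \tag{9}$$

Finally, $W(S^*)\ge2^{-R_{j^*}}$. Together with (6), (8), and (9), this yields
$$\mathbb E\tau\le24\,(8k+4n/1000)<n/5 .$$
With probability at least $4/5$ we thus have $\tau<n$, and then $S^*$ is supported and $\pi_{S^*}$ satisfies (4). In view of (5), the list $\Pi$ contains a distribution satisfying (4) with probability at least $4/5-1/4>1/2$. □

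For $0<\delta<1$, say that a finite-dimensional normed space $E$ has *property* $(\mathrm A_\delta)$ if the following holds. For every symmetric convex $K\subseteq B_E$ with $N=\mathcal N(\delta,K,E)\ge2$, there is a random list $\mathcal H\subseteq B_{E^*}$ of size at most $N^{c_0}$ such that, for each $g\in B_{E^*}$, with probability at least $1/2$ some $h\in\mathcal H$ satisfies
$$\langle f,h\rangle\ge1/2\qquad\text{for all }f\in K\text{ with }\langle f,g\rangle\ge1-\delta. \tag{10}$$

*Lemma 3:* For every $d$, the space $\ell_1^d$ has property $(\mathrm A_\delta)$ with $\delta=1/2000$.

*Proof:* Let $f_1,\dots,f_N$ be the centers of a minimal $\delta$-cover of $K$, so that $\|f_j\|_1\le1+\delta$. On $\Omega=\{1,\dots,d\}\times\{-1,1\}$ define $\phi_j(x,\sigma)=(\sigma f_j(x))_+$. Take $\Pi$ from Lemma 2, and let $\mathcal H$ consist of the functions
$$h_\pi=\sum_j\pi(j)\operatorname{sgn}f_j,\qquad\pi\in\Pi.$$

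Fix $g\in[-1,1]^d$. For each $f\in K$ with $\langle f,g\rangle\ge1-\delta$, put
$$f'=f\,\mathbf 1\{fg>0\},\qquad\mu_f(x,\sigma)=(\sigma f'(x))_+ .$$
Then $1-\delta\le\|\mu_f\|_1\le1$ and $\|f-f'\|_1\le\delta$.

Take finitely many such $f$, and let $\bar f$, $\bar f'$, and $\bar\mu$ be the corresponding averages. All the $f'$ agree in sign with $g$, so $\bar\mu(x,\sigma)=(\sigma\bar f'(x))_+$. By convexity, $\bar f$ is within $\delta$ of some $f_j$, and then
$$\|\bar\mu-\phi_j\|_1=\|\bar f'-f_j\|_1\le2\delta=10^{-3}.$$
The $\mu_f$ therefore form an admissible family. Moreover,
$$\langle f,\operatorname{sgn}f_j\rangle\ge2\mu_f\{\phi_j>0\}-1\ge1-2\delta-2\mu_f\{\phi_j=0\}.$$
If $\pi$ satisfies (4), it follows that $\langle f,h_\pi\rangle\ge3/4-2\delta\ge1/2$ for all these $f$. □

The last lemma is a variant of the iteration and telescoping argument of Artstein, Milman, and Szarek [1]. We give the full proof, since we start from the weak approximation (10).

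*Lemma 4:* Let $Y$ be a normed space and $0<\delta<1$. Suppose that, for every finite subset of $Y$ and every $\epsilon>0$, some finite-dimensional subspace with property $(\mathrm A_\delta)$ comes within $\epsilon$ of each point of the subset. Then (1) holds for all symmetric convex $\mathcal F\subseteq Y$ and all $\epsilon>0$, with $a$ and $b$ depending only on $\delta$.

*Proof:* We may assume that $\mathcal N(\epsilon,\mathcal F,Y)$ is finite. Call a set $t$-separated if distinct elements are at distance greater than $t$. A maximal $t$-separated set is a $t$-cover, so it suffices to bound the size of finite separated subsets of $B_{Y^*}$.

Suppose first that $Y=E$ is finite-dimensional and has property $(\mathrm A_\delta)$. Passing to the closure, we may take $\mathcal F$ compact. Put
$$\theta=\frac\delta2,\qquad\rho=1-\frac\delta4,\qquad r_m=\frac{6\epsilon}\delta\,\rho^{-m/2}\quad(m\ge0),$$
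and let
$$K_m=r_m^{-1}\mathcal F\cap B_E,\qquad N_m=\mathcal N(\delta,K_m,E).$$
Let $J$ be the least index with $\mathcal F\subseteq r_JB_E$. For $m<J$, the set $K_m$ contains two opposite unit vectors, so $N_m\ge2$. Choose independent lists $\mathcal H_m$ for these $K_m$.

*Iteration:* Let $g_m\in B_{E^*}$, and suppose that $h_m\in\mathcal H_m$ satisfies (10) for $K_m$ and $g_m$. For $f\in K_m$, the quantity $\langle f,g_m-\theta h_m\rangle$ is at most $1-\theta/2$ if $\langle f,g_m\rangle\ge1-\delta$, and at most $1-\delta+\theta$ otherwise. By symmetry,
$$\|g_m-\theta h_m\|_{K_m}\le\rho.$$
The polar of $K_m$ is the closed convex hull of $B_{E^*}$ and $\{v:\|v\|_{\mathcal F}\le r_m\}$, and so is contained in the sum of these two sets. We may thus write
$$g_m=\theta h_m+\rho g_{m+1}+v_m,\qquad g_{m+1}\in B_{E^*},\quad\|v_m\|_{\mathcal F}\le r_m .$$

Start with any $g_0\in B_{E^*}$. With probability at least $2^{-J}$ this step succeeds for all $m<J$. Since $\|g_J\|_{\mathcal F}\le r_J$ and $1-\sqrt\rho\ge\delta/8$, we then have
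$$\Big\|g_0-\theta\sum_{m<J}\rho^mh_m\Big\|_{\mathcal F}\le\sum_{m\le J}\rho^mr_m\le\frac{48\epsilon}{\delta^2}.$$
Put $a_0=96/\delta^2$, and let $G\subseteq B_{E^*}$ be finite and $a_0\epsilon$-separated for $\|\cdot\|_{\mathcal F}$. Each realization of the lists gives at most $\prod_{m<J}N_m^{c_0}$ approximating sums, and each sum serves at most one element of $G$. Taking expectations,
$$|G|\le2^J\prod_{m<J}N_m^{c_0}\le\prod_{m<J}N_m^{c_0+1}. \tag{11}$$

*Combining the Scales:* Choose an integer $\ell$, depending only on $\delta$, with $\rho^{-\ell/2}\ge2+16/\delta$. Let $m_0<m_1<\cdots$ be the indices below $J$ in one residue class modulo $\ell$. Let $A_i$ be a maximal $\delta r_{m_i}$-separated subset of $\mathcal F\cap r_{m_i}B_E$, so that $|A_i|\ge N_{m_i}$. All the sums
$$\sum_i2^{-i-1}u_i,\qquad u_i\in A_i,$$
belong to $\mathcal F$.

With $t_i=2^{-i-1}r_{m_i}$, we have $t_{i+1}\ge(1+8/\delta)t_i$, and hence $\sum_{i'<i}t_{i'}\le\delta t_i/8$. If two choices of $(u_i)$ last differ at index $i$, the distance between their sums exceeds
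$$\delta t_i-2\sum_{i'<i}t_{i'}\ge\tfrac34\delta t_i\ge\tfrac38\delta r_0>2\epsilon .$$
Therefore $\prod_iN_{m_i}\le\mathcal N(\epsilon,\mathcal F,E)$. Multiplying over the residue classes and using (11), we obtain
$$|G|\le\mathcal N(\epsilon,\mathcal F,E)^b,\qquad b=(c_0+1)\ell. \tag{12}$$

*General Spaces:* Put $a=4a_0+2$, and let $G\subseteq B_{Y^*}$ be finite and $a\epsilon$-separated. For each pair of distinct elements $g,g'\in G$, choose $f\in\mathcal F$ with $|\langle f,g-g'\rangle|>a\epsilon$. Approximate these finitely many vectors to within $\epsilon$ in a subspace $E$ with property $(\mathrm A_\delta)$, and let $\mathcal F'$ be the symmetric convex hull of the approximants.

The restrictions to $E$ of the elements of $G$ are $4a_0\epsilon$-separated for $\|\cdot\|_{\mathcal F'}$. Also $\mathcal F'\subseteq\mathcal F+\epsilon B_Y$. Moving the centers of a cover into $\mathcal F'$ at most doubles its radius, so
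$$\mathcal N(4\epsilon,\mathcal F',E)\le\mathcal N(2\epsilon,\mathcal F',Y)\le\mathcal N(\epsilon,\mathcal F,Y).$$
Applying (12) to $\mathcal F'$ at scale $4\epsilon$ gives $|G|\le\mathcal N(\epsilon,\mathcal F,Y)^b$. □

*Proof of Theorem 1:* Finitely many integrable functions can be approximated arbitrarily well by functions that are constant on the cells of one finite partition. The space of such functions is isometric to some $\ell_1^d$. Lemmas 3 and 4 now give the result. □

## III. General Lattice Norms

We next determine which Banach lattices satisfy (1). A Banach space has *finite cotype* if there are $q<\infty$ and $C$ such that
$$\Big(\sum_i\|y_i\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|$$
for all finite sequences $(y_i)$, where the $\sigma_i$ are independent uniform signs.

*Theorem 2:* For a real Banach lattice $Y$, the following are equivalent.

1. $Y$ has finite cotype.
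2. There are constants $a$ and $b$, depending on $Y$, such that (1) holds for every symmetric convex $\mathcal F\subseteq Y$ and every $\epsilon>0$.

*Comments:*

- The implication from 2 to 1 holds in every Banach space. It is a direct consequence of the counterexample in [17]. Our contribution is the implication from 1 to 2.

- A lattice is *$q$-concave with constant one* if
$$\Big(\sum_i\|y_i\|^q\Big)^{1/q}\le\Big\|\Big(\sum_i|y_i|^q\Big)^{1/q}\Big\|$$
for all finite sequences. For such lattices our constants depend only on $q$. In particular, one pair of constants in (1) serves for all $L_p$ with $1\le p\le2$, although their K-convexity constants are unbounded as $p\to1$.

Only Lemma 3 needs to be replaced. The sign attached to a coordinate becomes a rounded value of the test function, and $\operatorname{sgn}f_j$ becomes a norming functional for $f_j$.

*Lemma 5:* For each $2\le q<\infty$ there is a $\delta>0$ such that every finite-dimensional Banach lattice that is $q$-concave with constant one has property $(\mathrm A_\delta)$.

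*Proof:* Identify the lattice $E$ with $\mathbb R^d$ under the coordinatewise order, so that $\sum_x|f(x)g(x)|\le\|f\|_E\|g\|_{E^*}$. Let $p=q/(q-1)$. By the duality between concavity and convexity [11, Proposition 1.d.4],
$$g,h\in B_{E^*}\quad\Longrightarrow\quad\Big(\frac{|g|^p+|h|^p}2\Big)^{1/p}\in B_{E^*}. \tag{13}$$

Put $\beta=1.01$. The function
$$\psi(t)=\Big(\frac{1+|t|^p}2\Big)^{1/p}-\frac{|1+t|}2$$
is continuous and nonnegative, vanishes only at $t=1$, and tends to infinity with $|t|$. So there is a $c=c(q)\in(0,1]$ with $\psi\ge c$ outside $[\beta^{-1},\beta]$. Take $\delta=c/4000$.

Let $f_1,\dots,f_N$ be the centers of a minimal $\delta$-cover of $K$, and choose $h_j\in B_{E^*}$ with $\langle f_j,h_j\rangle=\|f_j\|\le1+\delta$. On
$$\Omega=\{1,\dots,d\}\times\{\pm\beta^i:i\in\mathbb Z\}$$
define
$$\phi_j(x,v)=|f_j(x)v|\;\mathbf 1\{\beta^{-2}\le h_j(x)/v\le\beta\}.$$
For each $x$, at most four values of $v$ contribute, and they satisfy $|v|\le\beta^2|h_j(x)|$. Thus $\|\phi_j\|_1\le4\beta^2(1+\delta)\le6$. Take $\Pi$ from Lemma 2, and let $\mathcal H$ consist of the functionals $h_\pi=\sum_j\pi(j)h_j$ with $\pi\in\Pi$.

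Fix $g\in B_{E^*}$. Where $g(x)\ne0$, let $v_x$ be the number of the form $\pm\beta^i$ with $1\le v_x/g(x)<\beta$. For each $f\in K$ with $\langle f,g\rangle\ge1-\delta$, let $\mu_f$ put mass $(f(x)g(x))_+$ at $(x,v_x)$, and no mass elsewhere. Then
$$1-\delta\le\|\mu_f\|_1\le1,\qquad\sum_x(-f(x)g(x))_+\le\delta. \tag{14}$$

To check admissibility, let $\bar f$ and $\bar\mu$ be corresponding finite averages, and choose $j$ with $\|\bar f-f_j\|\le\delta$. Then $\langle f_j,g\rangle\ge1-2\delta$. Let $A$ be the set of $x$ with $g(x)\ne0$ and $h_j(x)/g(x)\notin[\beta^{-1},\beta]$. By the choice of $c$ and by (13),
$$\begin{aligned}
c\sum_{x\in A}|f_j(x)g(x)|
&\le\Big\langle|f_j|,\Big(\frac{|g|^p+|h_j|^p}2\Big)^{1/p}-\frac{|g+h_j|}2\Big\rangle\\
&\le\|f_j\|-\frac{\langle f_j,g+h_j\rangle}2
=\frac{\|f_j\|-\langle f_j,g\rangle}2\le\frac{3\delta}2 .
\end{aligned}$$
If $x\notin A$ and $g(x)\neq0$, then $\phi_j(x,v_x)\ge|f_j(x)g(x)|$. By (14) and the bound $\|\bar f-f_j\|\le\delta$, we also have
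$$\sum_{x:\,g(x)\ne0}\big(\bar\mu(x,v_x)-|f_j(x)g(x)|\big)_+\le2\delta .$$
Consequently
$$\|(\bar\mu-\phi_j)_+\|_1\le2\delta+\frac{3\delta}{2c}\le10^{-3},$$
and the family of the $\mu_f$ is admissible.

Whenever $\phi_j(x,v_x)>0$, we have $h_j(x)/g(x)\ge\beta^{-2}$. Since $\sum_x|f(x)h_j(x)|\le1$, it follows that
$$\langle f,h_j\rangle\ge2\beta^{-2}\mu_f\{\phi_j>0\}-1 .$$
If $\pi$ satisfies (4), then $\langle f,h_\pi\rangle\ge2\beta^{-2}(7/8-\delta)-1>1/2$, which is (10). □

*Proof of Theorem 2:*

*Sufficiency:* A Banach lattice of finite cotype is $q$-concave for some $2\le q<\infty$, and has an equivalent lattice norm for which the concavity constant is one [11, Section 1.f and Proposition 1.d.8]. An equivalent norm changes only the constant $a$ in (1), so we use this norm.

The space $Y$ does not contain the sequence space of null sequences, and is therefore $\sigma$-order complete [11, Theorem 1.a.5]. Given $y_1,\dots,y_m\in Y$, apply Freudenthal's spectral theorem [13] in the ideal generated by $\sum_i|y_i|$. It shows that these vectors can be approximated arbitrarily well from the span of finitely many disjoint positive vectors. Such a span is a sublattice, so it is $q$-concave with constant one. Lemmas 5 and 4 give (1).

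*Necessity:* We use two results. By Maurey and Pisier [14], a Banach space without finite cotype contains almost isometric copies of every $\ell_\infty^d$, and hence of every finite-dimensional normed space. By [17], for all $a',b'\ge1$ there are symmetric convex bodies $K$ and $L$ in some $\mathbb R^d$ with
$$\ln N(K,L)>b'\ln N(L^\circ,K^\circ/a'). \tag{15}$$

Suppose that $Y$ does not have finite cotype but satisfies (1), where we may assume $a,b\ge1$. Take $K$ and $L$ as in (15) with $a'=2a$ and $b'=b$. Let $E$ be the space with unit ball $K^\circ$, and choose a linear map $T:E\to Y$ with
$$\|x\|_E\le\|Tx\|_Y\le2\|x\|_E.$$
Put $\mathcal F=T(L^\circ)$. The Hahn–Banach theorem gives $T^*B_{Y^*}\supseteq K$, and $\|g\|_{\mathcal F}$ is the norm of $T^*g$ in the space with unit ball $L$. Therefore
$$N(K,L)\le\mathcal N^*(1,\mathcal F,Y)\le\mathcal N(1/a,\mathcal F,Y)^b\le N\big(L^\circ,K^\circ/(2a)\big)^b,$$
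contradicting (15). □
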